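# Distributed Over-the-Air Computing with a Lower-Order Channel Penalty: Aggregation Design and Convergence Analysis for Nonsmooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed over-the-air computing (AirComp) lets $K$ fully connected devices aggregate their states without a server. For nonsmooth convex optimization over this interface, the bound of Lin, Gong and Huang has the channel error in its leading term, and it has an error floor under minimum mean-squared error (MMSE) beamforming. This paper gives a different algorithm for the same interface, assuming global channel knowledge, a known horizon and an average power constraint at each device. After $N$ rounds, with one stochastic subgradient per device and round, every device has expected gap at most
$$R\Omega\Big(N^{-1/2}+\tilde O\big(\chi(1+\nu)/N\big)\Big).$$
Here $R$ bounds the norm of a solution, $\Omega^2$ bounds the second moment of the subgradients, and $\nu$ is the normalized aggregation noise at the weakest gain. The factor $\chi$ is $1$ for zero-forcing (ZF) beamforming and is constant when the real gains are positive and within a constant ratio. It is $K$ for arbitrary beamformers whose gains are bounded away from zero. The leading constant $1$ is optimal in high dimension, even for noiseless links. The term $\nu/N$ is optimal up to logarithms among ZF bounds that are uniform in $K$.

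## I. Introduction

A cluster of wireless devices that minimizes an average of private losses must repeatedly combine high-dimensional vectors. AirComp uses the channel to perform the addition. Lin, Gong and Huang [1] showed that multicast beamforming and full-duplex radios let every device receive such a sum at the same time, and they used this interface to implement distributed dual averaging [2]. For ZF beamforming, their Theorem 1 bounds the expected gap after $N$ rounds by

$$
\frac{20R_\psi\log(N\sqrt K)}{\beta\sqrt{N(1-\lambda_2)}}\left(\Omega^2+\frac{\beta^2\max_n\mathrm{MSE}(n)}{K}\right)^{1/2}. \tag{1}
$$

Here $R_\psi^2$ bounds the proximal function at the optimum, and $\beta$ and $\lambda_2$ are mixing parameters. For MMSE beamforming, the bound has a further term that does not vanish with $N$.

Under ZF, $\mathrm{MSE}(n)/K$ is $DV^2(n)$ times a normalized noise level, whose maximum we call $\nu$. The dimension is $D$, and $V(n)$ is the scale of the transmitted dual variable. That variable accumulates subgradients and is not bounded a priori. Even if $DV^2(n)$ is taken to be of order $\Omega^2$, the bound (1) asks for $\tilde O((1+\nu)/\varepsilon^2)$ rounds to reach relative accuracy $\varepsilon$.

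Other analyses also have the channel in the leading term. For nonsmooth objectives over noisy links, the rate of Saha et al. [3] is $N^{-1/4}$ at constant power, and approaching $N^{-1/2}$ takes growing power. With a server and a noiseless downlink, Jha, Mayekar and Tyagi [4] and Jha [5] prove a multiplicative slowdown at low signal-to-noise ratio. Their converses concern encoders that see only the current gradient, so they do not apply to devices with memory. Non-coherent and multi-antenna decentralized schemes for smooth objectives appear in [6], [7], and [8] is a recent survey.

With noiseless links, local computation reduces the number of exchanges for nonsmooth problems to $O(1/\varepsilon)$ [9], [10]. One could run those methods on exactly decoded sums. However, the noise variance in a received sum is $(K-1)^2\nu$, so direct decoding gives up the coherent gain of AirComp. The design below keeps that gain. Its contributions are as follows.

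- *A lower-order channel penalty.* Under ZF and an average power constraint, $O(1/\varepsilon^2)+\tilde O((1+\nu)/\varepsilon)$ rounds suffice, and $K$ enters only through $\nu$ and logarithms. The leading term of the gap is exactly $R\Omega/\sqrt N$.
- *No error floor.* The same leading term holds for any beamformers with gains bounded away from zero, including MMSE beamformers and arrays with fewer than $K-1$ antennas. The lower-order term grows by a factor of at most $K$.
- *Converses for all protocols.* The leading constant cannot be improved in high dimension. The term $\nu/N$ is necessary on suitable channels with $K$ of order $N/\nu$.

Several ingredients come from earlier work. Local steps inside a primal–dual method follow [9], [10], and the slow update is optimistic gradient descent [11]. Sending differences from a rarely refreshed anchor, while pulling the iterates toward it, is the variance-reduction idea of [12], [13]. Modulo transmission against side information is used in [14], [15], shrinking scales for consensus in [16], and digital computation over a multiple-access channel in [17]. The step that joins them here is an adaptive anchor weight. It bounds each device's total residual energy on every sample path, at only a constant cost in regret.

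Section II states the model. Sections III and IV design the averaging procedure and the algorithm. Section V gives the convergence theorem and the converses, and Section VI concludes. Proofs are in the Appendix.

## II. Overview of the Setting

### A. System Model

The channel is that of [1]. There are $K\ge2$ full-duplex devices, and each round has $D\ge2$ symbol slots. In round $n$, device $k$ receives

$$
y_k(n)=\sum_{\ell\ne k}c_{k\ell}(n)s_\ell(n)+w_k(n),\qquad c_{k\ell}(n)=h_{\ell k}^H(n)p_\ell(n).
$$

The beamformers satisfy $\|p_\ell(n)\|^2\le P_0$. The noises $w_k(n)\sim\mathcal{CN}(0,\sigma^2I_D)$ are independent. All devices know the gains of the current round. We condition on the fading, so the gains form a deterministic sequence.

Each device obeys the average power constraint

$$
\sum_{n=1}^N\mathsf E\|s_k(n)\|^2\le ND. \tag{2}
$$

In [1], symbols are normalized in each round. Corollary 1 treats that stricter requirement.

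**Assumption 1 (Gains).** For known constants $\gamma>0$ and $\kappa\ge1$, one of the following holds for all rounds and links.

- **(A)** $\gamma\le\operatorname{Re}c_{k\ell}(n)\le\kappa\min_{k'\ne\ell'}\operatorname{Re}c_{k'\ell'}(n)$.
- **(B)** $|c_{k\ell}(n)|\ge\gamma$.

Define

$$
\nu=\frac{\sigma^2}{(K-1)^2\gamma^2},\qquad
\chi=\begin{cases}\kappa^{10}&\text{under (A)},\\ K&\text{under (B)}.\end{cases}
$$

ZF beamforming makes every gain equal to $\sqrt{\eta(n)}$, where $\eta(n)$ is the alignment factor. It therefore satisfies (A) with $\chi=1$ and
$$\nu=\max_n\frac{\mathrm{MSE}(n)}{KDV^2(n)}.$$
An MMSE design with $|c_{k\ell}(n)/\sqrt{\eta(n)}-1|\le1/2$ satisfies (A) with $\kappa=3$. Case (B) requires no alignment.

### B. Distributed Optimization and Performance Metric

The devices minimize $f=\frac1K\sum_kf_k$ over a closed convex set $\mathcal X\subseteq\mathbb R^D$ containing $0$. All norms are Euclidean.

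**Assumption 2 (Objectives).** Each $f_k$ is convex, and a minimizer satisfies $\|x^\star\|\le R$. Once per round, device $k$ may query a point $x\in\mathcal X$. It receives a fresh sample $\tilde g$, whose law depends only on $k$ and $x$, with
$$\mathsf E\tilde g\in\partial f_k(x),\qquad \mathsf E\|\tilde g\|^2\le\Omega^2.$$
The constants $R,\Omega$ and the horizon $N$ are known.

It follows that each $f_k$ is $\Omega$-Lipschitz on $\mathcal X$. The hypotheses behind (1) allow $R=\sqrt2R_\psi$. Performance is measured by $\max_k\mathsf E[f(\hat x_k)-f(x^\star)]$, where $\hat x_k$ is the output of device $k$.

In the design and the proofs we rescale so that $R=\Omega=1$. We also replace $\mathcal X$ by $\mathcal X\cap\mathcal B$, where $\mathcal B$ is the unit ball. Euclidean projection is written $\Pi$, and a bar denotes an average over devices.

## III. Design of Over-the-Air Averaging

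Put $(\rho,S)=(\kappa^{-2},1)$ under (A) and $(\rho,S)=(1,K)$ under (B), so that $\chi=S/\rho^5$. Set

$$
\Lambda=\ln(3NKD),\qquad I=\lceil4\Lambda/\rho\rceil,\qquad m=\lceil1024\,\nu\Lambda^2/\rho^4\rceil .
$$

Note that $e^\Lambda\ge12N$ and $I\le5\Lambda/\rho$.

### A. Compensation of Misalignment

Scalar corrections turn the given gains into a mixing operation that preserves averages.

**Lemma 1.** Let device $k$ hold $u_k\in\mathbb R^D$. In $S$ rounds, every device $k$ can obtain $\sum_\ell W_{k\ell}u_\ell+n_k$, where:

- $W$ is deterministic and doubly stochastic, with entries in $[\rho/K,\,1/(\rho K)]$;
- the entries of the $n_k$ are independent centered Gaussians, whose variances are deterministic, equal across slots, and at most $\nu/\rho^2$;
- each transmitted symbol has magnitude at most $\sqrt{\rho/2}$ times that of the entry it carries.

*Proof.* See Appendix A.

We need to mix two numbers per coordinate with the same matrix. Place the two numbers in the same rounds, so that one application of Lemma 1 serves $\lfloor D/2\rfloor$ coordinates. Three applications serve all coordinates. Repeat each application $m$ times and average the results.

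Call this operation a *step*. It takes $3mS$ rounds. Its matrix may depend on the coordinate, but it has the properties in Lemma 1. Its noise variance is at most

$$
\tau^2=\frac{\rho^2}{1024\Lambda^2}.
$$

### B. Folded Consensus

Linear mixing leaves a disagreement at the noise level. To reduce it at fixed power, define

$$
\phi_0(u)=u-2\lfloor(u+1)/2\rfloor,\qquad \phi_1(u)=\phi_0(u+1).
$$

Both maps take values in $[-1,1)$. At every $u$, at least one of them has magnitude at most $1/2$.

A *call* consists of $2I$ steps. We describe it for one coordinate, in which device $k$ holds $u_k$.

1. In each of $I$ *linear steps*, the devices update $u\leftarrow Wu+n$. The second number of the step is zero.
2. In *folded step* $i=0,\dots,I-1$, put $\delta_i=(1-\rho/2)^i$. Every device $\ell$ submits both $\phi_0(u_\ell/\delta_i)$ and $\phi_1(u_\ell/\delta_i)$. Device $k$ selects the first $b\in\{0,1\}$ with $|\phi_b(u_k/\delta_i)|\le1/2$. With $r_k$ the value received on that branch, it updates
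$$
u_k\leftarrow u_k+\delta_i\big(r_k-\phi_b(u_k/\delta_i)\big).
$$

For the analysis, an *ideal call* replaces the folded update by $u\leftarrow Wu+\delta_in$. Here $n_k$ is the noise on the branch selected by device $k$.

**Lemma 2.** Suppose the inputs satisfy $|u_k^{\rm in}|\le e^\Lambda$. The following hold in every coordinate.

(a) In an ideal call, the error $\bar u^{\rm out}-\bar u^{\rm in}$ is a centered Gaussian of variance at most $1/(100K\Lambda)$. It is independent of everything preceding the call.

(b) If every noise sample used in the ideal call has magnitude at most $\rho/16$, then the actual and ideal calls coincide, and $|u_k^{\rm out}-\bar u^{\rm out}|\le e^{-2\Lambda}$.

(c) In an actual call, given the inputs, every number submitted by device $k$ has second moment at most
$$
1+\min\Big\{\max_\ell(u_\ell^{\rm in})^2,\ \ (u_k^{\rm in})^2+\frac1{\rho K}\sum_\ell(u_\ell^{\rm in})^2\Big\}.
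$$

*Proof.* See Appendix B.

The factor $1/K$ in (a) arises because consensus averages the independent noises of all $K$ receivers. Hence $K$ calls suffice to recover a sum of $K$ bits with high probability.

## IV. Design of the Anchored Primal–Dual Algorithm

Let $B=\lceil\log_2(2N\sqrt D)\rceil$. Let $Q$ round each coordinate down to the grid
$$\Big\{-1+\sum_{i=1}^B2^{1-i}\beta_i:\ \beta_i\in\{0,1\}\Big\}.$$
Then $Q(0)=0$, and $\|Q(a)-a\|\le1/N$ for $a\in\mathcal B$. Each $Q(a)$ is an affine function of $B$ digit vectors in $\{0,1\}^D$.

A *block* has room for $B+1$ calls. Since $B+1\le2\Lambda$, its length in rounds satisfies

$$
H=6(B+1)ImS\le60\,\chi\Lambda^2(1+1024\,\nu\Lambda^2). \tag{3}
$$

If $N<H$, every device outputs $0$. Otherwise, use $T=\lfloor N/H\rfloor$ blocks. Group them into $J=\lceil T/K\rceil$ *epochs* of $K$ blocks, the last possibly incomplete. Put

$$
N'=TH,\qquad \alpha=1/\sqrt{N'},\qquad G^2=\frac{TD}{25K\Lambda}.
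$$

Device $k$ keeps a query point $x_k$, a multiplier $\lambda_k$, an anchor $a_k$ for the multiplier, and a slowly updated estimate $z_k$ of the solution.

**Algorithm 1 (at device $k$).** Initialize $\theta_{k,1}=\theta_{k,2}=1$. Set $v_k(0)$, $\lambda_k^{-1}$, $\lambda_k^0$, $\xi_k^{-1}$, $\xi_k^0$, $z_k^1$, $z_k^2$, $a_{k,1}$ and $a_{k,2}$ to zero. Write $q_{k,j}=Q(a_{k,j})$.

1. *Local update.* In round $n$ of block $t$ and epoch $j$, put $b=\theta_{k,j}/K$ and solve
$$
\begin{aligned}
x_k(n)&=\Pi_{\mathcal X}\big(v_k(n-1)+\alpha\lambda_k(n)\big),\\
\lambda_k(n)&=\Pi_{\mathcal B}\left(\frac{\lambda_k^{t-2}+b\,a_{k,j}+z_k^t-x_k(n)}{1+b}\right).
\end{aligned}\tag{4}
$$
Query at $x_k(n)$ and set $v_k(n)=x_k(n)-\alpha\tilde g_k(n)$. Let $\lambda_k^t$ be the average of $\lambda_k(n)$ over block $t$.

2. *Anchor update.* At the end of epoch $j$, with sums over its blocks, set
$$
a_{k,j+2}=\frac1K\sum_t\lambda_k^t,\qquad
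e_{k,j}=\frac1K\sum_t\|\lambda_k^t-a_{k,j}\|^2,\qquad
\theta_{k,j+2}=\theta_{k,j}\Big(1+\frac{e_{k,j}}4\Big). \tag{5}
$$

3. *Aggregation of anchors.* For $3\le j\le J$, in each block of epoch $j-1$, make one call for each digit vector of $q_{k,j}$. For each digit, add the $K$ outputs and round to the nearest integer. These estimates of the digit sums give an estimate $\hat q_{k,j}$ of $\bar q_j$. Set $\hat q_{k,1}=\hat q_{k,2}=0$.

4. *Aggregation of residuals.* For a block $t<T$ in epoch $j$, make one call during block $t+1$ with input $G(\lambda_k^t-q_{k,j})$. Set $\hat\lambda_k^t=\hat q_{k,j}+u_k^{\rm out}/G$.

5. *Slow update.* At the end of block $t+1$, set
$$
\xi_k^t=\Pi_{\mathcal X}\big(\xi_k^{t-2}-\hat\lambda_k^t/2\big),\qquad
z_k^{t+2}=\Pi_{\mathcal X}\big(\xi_k^t-\hat\lambda_k^t/2\big). \tag{6}
$$

The output is $\hat x_k=\frac1T\sum_{t=1}^Tz_k^t$.

The system (4) is a fixed-point equation in $\lambda_k(n)$ with contraction factor $\alpha/(1+b)<1$. It has a unique solution and needs no queries or communication. The lags of two blocks and two epochs let communication run alongside local computation.

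## V. Convergence Analysis

### A. Effects of AirComp Error

A device whose multiplier strays from its anchor raises its weight through (5), which restrains later movement. The next lemma quantifies this.

**Lemma 3.** On every sample path, for arbitrary $z_k^t\in\mathcal X$ and every $\lambda\in\mathcal B$,

$$
\frac1H\sum_{t=1}^T\sum_{n\in\text{block }t}\langle\lambda-\lambda_k(n),\,z_k^t-x_k(n)\rangle
\le2-\frac12\sum_{t=1}^T\|\lambda_k^t-\lambda_k^{t-2}\|^2. \tag{7}
$$

Moreover, with $j(t)$ the epoch of block $t$,

$$
\sum_{t=1}^T\|\lambda_k^t-q_{k,j(t)}\|^2\le25K\Lambda . \tag{8}
$$

*Proof.* See Appendix C.

The bound (8) is only logarithmic in the horizon, so the residuals can be amplified by $G$ within the power budget. Its factor $K$ cancels the factor $1/K$ in Lemma 2(a).

Define the *ideal run* by making every call ideal and setting $\hat q_{k,j}=\bar q_j$. It uses the same underlying randomness as the actual run. In the ideal run, put $\hat\lambda^t=\frac1K\sum_k\hat\lambda_k^t$ for $1\le t<T$, and put $\hat\lambda^T=\bar\lambda^T$ and $\hat\lambda^{-1}=\hat\lambda^0=0$. Let $\xi^t,z^t$ be generated by (6) from $\hat\lambda^t$, with the same zero initialization.

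**Lemma 4.** (a) With probability at least $1-e^{-\Lambda}$, the actual and ideal runs coincide and $\max_{k,\,t\le T}\|z_k^t-z^t\|\le1/N$.

(b) In the ideal run,

$$
\sum_{t=1}^T\mathsf E\langle\bar\lambda^t,z^t-x^\star\rangle\le3+\frac12\sum_{t=1}^T\mathsf E\|\bar\lambda^t-\bar\lambda^{t-2}\|^2. \tag{9}
$$

*Proof.* See Appendix D.

### B. Convergence Rate

The last sum in (9) is absorbed by the negative sum in (7). This leads to the main result.

**Theorem 1 (Convergence with a lower-order channel penalty).** Let $K,D\ge2$, and let Assumptions 1 and 2 hold. Algorithm 1 satisfies the average power constraint (2), and for every device $k$,

$$
\mathsf E[f(\hat x_k)-f(x^\star)]\le\frac{R\Omega}{\sqrt N}+C\,\frac{R\Omega\,\chi\Lambda^2(1+\nu\Lambda^2)}{N}, \tag{10}
$$

where $\Lambda=\ln(3NKD)$ and $C<10^6$ is an absolute constant.

*Proof.* See Appendix E.

All repetitions and consensus steps are counted in $N$. Compared with (1), the leading term has no logarithm, mixing parameter or AirComp error, and there is no floor. Under ZF, the gap is at most $(1+o(1))R\Omega/\sqrt N$ whenever $(1+\nu)\Lambda^4=o(\sqrt N)$. The aggregation noise may therefore grow almost as fast as $\sqrt N$ without affecting the leading term. The constant $C$ has not been optimized, and no numerical advantage at small $N$ is claimed.

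**Corollary 1 (Normalization in every round).** Under the assumptions of Theorem 1, require $\mathsf E\|s_k(n)\|^2\le D$ for every $k$ and $n$.

(a) A variant of Algorithm 1 satisfies (10) with $K\chi$ in place of $\chi$.

(b) Under ZF, with $N\ge2$ and a shared random starting time, (10) holds with $\chi=1$ and with $\lfloor N/2\rfloor$ in place of $N$.

*Proof.* See Appendix F.

### C. Converse Bounds

In a general *protocol*, each device makes one query per round and then transmits, subject to (2). Queries, transmissions and outputs may be arbitrary functions of the device's observations and of private or shared randomness.

**Theorem 2.** Let $\mathcal X$ be the ball of radius $R$. In each case below, every protocol has an instance satisfying Assumption 2 on which some device has at least the stated expected gap.

(a) If $D\ge5K(N+2)^7$, the gap is at least $R\Omega(1/\sqrt N-3/N)$, even with unlimited noiseless communication.

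(b) Suppose each device has orthonormal outgoing channel vectors, so that ZF has $\nu=\sigma^2/((K-1)P_0)$. If $K\ge8N/\nu+1$, the gap is at least $R\Omega/(2K)$ for every choice of beamformers. For $K=\lceil8N/\nu\rceil+1$, it is therefore at least
$$\frac{R\Omega}{20}\min\{1,\nu/N\}.$$

(c) For any $K\ge2$, if all gains equal $\gamma$ and $N\le\nu/8$, the gap is at least $R\Omega/4$.

*Proof.* See Appendix G.

Part (a) is the classical construction of [18], [19], included to cover $K$ simultaneous randomized queries. Together with (10), it determines the minimax gap as $(1+o(1))R\Omega/\sqrt N$ for fixed $K,\chi,\nu$ and any dimension that is polynomial in $N$ and satisfies (a). Part (b) shows that a ZF bound uniform in $K$ cannot improve on $\nu/N$, apart from logarithms. Part (c) shows that order $\nu$ rounds are needed under ZF at every network size.

## VI. Concluding Remarks

For nonsmooth convex optimization over fully connected distributed AirComp, channel noise and beamforming misalignment need only affect a term of order $\tilde O(1/N)$, provided the gains are known and bounded away from zero. In particular, the MMSE floor in [1] can be removed without changing the beamformers.

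Three questions remain open here. The optimal lower-order term is not determined when $K$ is far from $N/\nu$. The extra factors $K$ in case (B) and in Corollary 1(a) are not shown to be necessary. Finally, the leading constant is optimal for the class described by $\Omega$ alone, and a separate variance parameter may allow a finer bound.

## Appendix

### A. Proof of Lemma 1

Under (A), put $A_{k\ell}=\operatorname{Re}c_{k\ell}$ for $k\ne\ell$. Let $g\ge\gamma$ be the smallest of these entries, and put $A_{kk}=g$. All entries of $A$ lie in $[g,\kappa g]$.

Sinkhorn's theorem [20] states that a square matrix with positive entries becomes doubly stochastic after suitable positive row and column scalings. Write the result as $W_{k\ell}=d_kA_{k\ell}d'_\ell$, normalized so that $\max_\ell d'_\ell=1$.

Since $d'_\ell=1/\sum_kd_kA_{k\ell}$, we have $d'_\ell\in[1/\kappa,1]$. Thus $A_{k\ell}d'_\ell\in[g/\kappa,\kappa g]$. Since $d_k=1/\sum_\ell A_{k\ell}d'_\ell$, it follows that
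$$d_k\le\frac{\kappa}{Kg},\qquad \frac{\rho}{K}\le W_{k\ell}\le\frac1{\rho K}.$$

Device $\ell$ sends $\sqrt{\rho/2}\,d'_\ell u_\ell$. Device $k$ forms $d_k(\sqrt{2/\rho}\operatorname{Re}y_k+gd'_ku_k)$. The noise variance is $d_k^2\sigma^2/\rho\le\nu/\rho^2$.

Under (B), devote one round to each receiver $k$. Every device $\ell\ne k$ sends $\gamma u_\ell/(\sqrt2c_{k\ell})$, and device $k$ forms $(\sqrt2\operatorname{Re}y_k/\gamma+u_k)/K$. This gives $W_{k\ell}=1/K$ and noise variance $\sigma^2/(K\gamma)^2\le\nu$. ∎

### B. Proof of Lemma 2

(a) The branch is selected before the noise of the step is drawn, and both branches have the same noise variance. Given the past, the selected noises therefore have a fixed product Gaussian law. Hence they are independent of the past and of one another.

Each $W$ preserves the mean. Each step of an ideal call thus changes the mean by $\bar n$ or $\delta_i\bar n$. The total variance is at most $2I\tau^2/K\le1/(100K\Lambda)$.

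(b) Let $\operatorname{osc}(u)=\max_ku_k-\min_ku_k$. Because $W$ is stochastic with entries at least $\rho/K$, we have $\operatorname{osc}(Wu)\le(1-\rho)\operatorname{osc}(u)$. Also $\operatorname{osc}(n)\le\rho/8$. After the linear steps,
$$\operatorname{osc}(u)\le2e^\Lambda(1-\rho)^I+\tfrac18\le2e^{-3\Lambda}+\tfrac18\le\tfrac14.$$

Suppose $\operatorname{osc}(u)\le\delta_i/4$ before folded step $i$. On the branch selected by device $k$, the point $u_k/\delta_i$ is at distance at least $1/2$ from every discontinuity. Hence, for every $\ell$,
$$\phi_b(u_\ell/\delta_i)-\phi_b(u_k/\delta_i)=(u_\ell-u_k)/\delta_i.$$
Both branches use the same $W$, so the actual update equals $Wu+\delta_in$. Its oscillation is at most $(1-\rho)\delta_i/4+\rho\delta_i/8=\delta_{i+1}/4$. Induction and $\delta_I\le e^{-2\Lambda}$ give the claim.

(c) Folded numbers have magnitude at most $1$. In a linear step, the submitted number is $\sum_\ell P_{k\ell}u_\ell^{\rm in}$ plus independent centered noise of variance at most $I\tau^2\le1$. Here $P$ is the identity or a product of mixing matrices. Such a product is stochastic with entries at most $1/(\rho K)$. Jensen's inequality gives both bounds. ∎

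### C. Proof of Lemma 3

Drop the index $k$, and put $d=z^t-x(n)$. By (4), $\lambda(n)$ minimizes over $\mathcal B$ the $(1+b)$-strongly convex function
$$\mu\mapsto-\langle\mu,d\rangle+\tfrac12\|\mu-\lambda^{t-2}\|^2+\tfrac b2\|\mu-a_j\|^2.$$
Its value at $\lambda$ therefore exceeds its minimum by at least $\frac{1+b}2\|\lambda-\lambda(n)\|^2$. Rearrange this inequality, average over block $t$, and apply Jensen's inequality to the negative terms. The contribution of block $t$ to the left side of (7) is at most

$$
\begin{aligned}
&\tfrac12\big(\|\lambda-\lambda^{t-2}\|^2-\|\lambda-\lambda^t\|^2-\|\lambda^t-\lambda^{t-2}\|^2\big)\\
&\quad+\frac{\theta_j}{2K}\big(\|\lambda-a_j\|^2-\|\lambda-\lambda^t\|^2-\|\lambda^t-a_j\|^2\big).
\end{aligned}
$$

The first line telescopes along the odd and the even blocks. Its sum is at most $1-\frac12\sum_t\|\lambda^t-\lambda^{t-2}\|^2$.

For the second line, complete the last epoch with fictitious values $\lambda^t=a_J$. These contribute zero, and they make (5) meaningful for $j=J$. Put $E_j=\|\lambda-a_j\|^2\le4$. By Jensen's inequality, epoch $j$ contributes at most
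$$
\frac{\theta_j}2(E_j-E_{j+2}-e_j)\le\frac12(\theta_jE_j-\theta_{j+2}E_{j+2}).
$$
The inequality holds because $(\theta_{j+2}-\theta_j)E_{j+2}\le\theta_je_j$. The sum over epochs is at most $(E_1+E_2)/2\le1$. This proves (7).

For (8), nonexpansiveness of the projection in (4) gives
$$
\|\lambda(n)-a_j\|\le\frac{\|\lambda^{t-2}-a_j\|+\|d\|}{1+b}\le\frac{4K}{\theta_j}.
$$
This distance is also at most $2$. Hence $e_j\le\min\{4,\,8K/\theta_j\}$, and so $\theta_{j+2}-\theta_j\le2K$. It follows that $\theta_{J+1}$ and $\theta_{J+2}$ are at most $1+2KJ\le e^\Lambda$.

Since $u\le6\ln(1+u/4)$ on $[0,4]$,
$$
\sum_{j=1}^Je_j\le6(\ln\theta_{J+1}+\ln\theta_{J+2})\le12\Lambda .
$$
Thus $\sum_t\|\lambda^t-a_{j(t)}\|^2\le12K\Lambda$. Using $\|q_j-a_j\|\le1/N$, the left side of (8) is at most $24K\Lambda+2T/N^2\le25K\Lambda$. ∎

### D. Proof of Lemma 4

By (8), in either run the residual inputs of each device have total squared norm at most $TD$. Every input entry therefore has magnitude at most $\sqrt{TD}\le e^\Lambda$, and Lemma 2 applies.

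(a) Consider the event that the following both hold in the ideal run.

- Every noise sample used has magnitude at most $\rho/16$.
- For every digit sum, the total of its $K$ call errors has magnitude less than $1/4$.

A noise sample has variance at most $\tau^2$. By Lemma 2(a), a total of $K$ call errors is Gaussian with variance at most $1/(100\Lambda)$. The Gaussian tail bound shows that each individual condition fails with probability at most $2e^{-2\Lambda}$. There are at most $KND$ samples and $ND$ digit sums. The event therefore fails with probability at most $3KNDe^{-2\Lambda}=e^{-\Lambda}$.

On this event, Lemma 2(b) applies to every call. Each device's sum of $K$ outputs differs from the true digit sum by less than $1/4+Ke^{-2\Lambda}<1/2$, so rounding is exact. By induction over time, the two runs coincide.

On the same event, $\|\hat\lambda_k^t-\hat\lambda^t\|\le\sqrt De^{-2\Lambda}/G$ for $t<T$. Nonexpansiveness in (6) gives
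$$
\|z_k^t-z^t\|\le\frac{T\sqrt D}{G}e^{-2\Lambda}=5\sqrt{K\Lambda T}\,e^{-2\Lambda}\le5e^{-\Lambda}\le\frac1N.
$$

(b) We use the projection inequality: if $p=\Pi_{\mathcal X}(u-h)$ and $x\in\mathcal X$, then

$$
2\langle h,p-x\rangle\le\|u-x\|^2-\|p-x\|^2-\|p-u\|^2. \tag{11}
$$

Apply it to $p=\xi^t$ with $x=x^\star$, and to $p=z^t$ with $x=\xi^t$. In both cases $u=\xi^{t-2}$. Add the two results and use
$$\langle\hat\lambda^t-\hat\lambda^{t-2},z^t-\xi^t\rangle\le\tfrac14\|\hat\lambda^t-\hat\lambda^{t-2}\|^2+\|z^t-\xi^t\|^2.$$
This gives
$$
\langle\hat\lambda^t,z^t-x^\star\rangle\le\|\xi^{t-2}-x^\star\|^2-\|\xi^t-x^\star\|^2+\tfrac14\|\hat\lambda^t-\hat\lambda^{t-2}\|^2.
$$
Write $\hat\lambda^t=\bar\lambda^t+\epsilon^t$ and sum over $t$:

$$
\sum_t\langle\bar\lambda^t,z^t-x^\star\rangle\le2+\frac12\sum_t\|\bar\lambda^t-\bar\lambda^{t-2}\|^2+2\sum_t\|\epsilon^t\|^2-\sum_t\langle\epsilon^t,z^t-x^\star\rangle. \tag{12}
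$$

For $t<T$, the vector $G\epsilon^t$ is the error of a call made after $z^t$ is determined. Also $\epsilon^T=0$. By Lemma 2(a), the last sum has mean zero, and
$$\mathsf E\|\epsilon^t\|^2\le\frac{D}{100K\Lambda G^2}=\frac1{4T}.$$
This proves (9). ∎

### E. Proof of Theorem 1

If $N<H$, nothing is transmitted, and the output $0$ has gap at most $1<H/N$. Now assume $N\ge H$.

*Power.* There are at most $(B+1)T$ calls. By (8), the inputs of each device have total squared norm at most $(B+1)TD$ on every sample path. The bound of Lemma 2(c), summed over calls and coordinates, is therefore at most $3(B+1)TD/\rho$.

A call has $2I$ steps, with at most two numbers per coordinate. Each number is sent at most $mS$ times, with energy factor at most $\rho/2$. The expected energy of a device is thus at most
$$
4ImS\cdot\frac\rho2\cdot\frac{3(B+1)TD}{\rho}=HTD\le ND.
$$

*Gap.* First consider the ideal run. Apply (11) to the first line of (4), and expand $\|v_k(n)-x^\star\|^2$. This gives
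$$
\langle\tilde g_k(n)-\lambda_k(n),x_k(n)-x^\star\rangle
\le\frac{\|v_k(n-1)-x^\star\|^2-\|v_k(n)-x^\star\|^2}{2\alpha}+\frac\alpha2\|\tilde g_k(n)\|^2.
$$
Let $g_k(n)\in\partial f_k(x_k(n))$ be the conditional mean of $\tilde g_k(n)$. Summing and taking expectations,

$$
\mathsf E\sum_{n=1}^{N'}\langle g_k(n)-\lambda_k(n),x_k(n)-x^\star\rangle\le\frac1{2\alpha}+\frac{\alpha N'}2=\sqrt{N'}. \tag{13}
$$

Write $z_k(n)=z_k^t$ for $n$ in block $t$, and let $\tilde x_k=\frac1{N'}\sum_nx_k(n)$. Choose $\lambda\in\mathcal B$ with $\langle\lambda,\hat x_k-\tilde x_k\rangle=\|\hat x_k-\tilde x_k\|$. By Lipschitz continuity and convexity,

$$
\begin{aligned}
N'\big(f_k(\hat x_k)-f_k(x^\star)\big)
&\le\sum_n\langle g_k(n),x_k(n)-x^\star\rangle+\sum_n\langle\lambda,z_k(n)-x_k(n)\rangle\\
&=\sum_n\langle g_k(n)-\lambda_k(n),x_k(n)-x^\star\rangle\\
&\quad+\sum_n\langle\lambda-\lambda_k(n),z_k(n)-x_k(n)\rangle
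+H\sum_t\langle\lambda_k^t,z_k^t-x^\star\rangle .
\end{aligned}\tag{14}
$$

Bound the first of the final three sums by (13) and the second by (7). The latter holds pathwise for all $\lambda$, so the random choice of $\lambda$ is allowed.

Let $\Delta=\max_{k,\,t\le T}\|z_k^t-z^t\|$. The average over $k$ of the third sum is at most $H\sum_t\langle\bar\lambda^t,z^t-x^\star\rangle+N'\Delta$, to which (9) applies. The squared differences in (9) are absorbed by those in (7), because
$$\|\bar\lambda^t-\bar\lambda^{t-2}\|^2\le\frac1K\sum_k\|\lambda_k^t-\lambda_k^{t-2}\|^2.$$
Finally, $\|\hat x_i-\hat x_k\|\le2\Delta$ for any two devices. Hence, in the ideal run,
$$
\mathsf E[f(\hat x_i)-f(x^\star)]\le\frac1{\sqrt{N'}}+\frac5T+3\,\mathsf E\Delta .
$$

Both $\Delta$ and the gap are always at most $2$. By Lemma 4(a), $\mathsf E\Delta\le2/N$, and passing to the actual run adds at most $2e^{-\Lambda}\le1/N$.

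Since $N'\ge\max\{N-H,N/2\}$, we have $1/T\le2H/N$ and $1/\sqrt{N'}\le1/\sqrt N+H/N$. As $H\ge7$, the expected gap is at most $1/\sqrt N+12H/N$. Substituting (3) and undoing the normalization gives (10). ∎

### F. Proof of Corollary 1

(a) Replace items 3 and 4 of Algorithm 1 as follows. During block $t+1$, make $K$ calls for each digit vector of $Q(\lambda_k^t)$. Decode the digit sums, and take the resulting average as $\hat\lambda_k^t$. A block now has $6KBImS\le KH$ rounds.

All inputs are bits. By Lemmas 1 and 2(c), every transmitted symbol has second moment at most $1$.

There are still at most $ND$ digit sums, so Lemma 4(a) remains valid. In the ideal run, where decoding is exact, $\|\epsilon^t\|\le1/N$. The last two sums in (12) then contribute at most $2T/N^2+2T/N\le1$, so (9) also remains valid. The bound on the gap in Appendix E applies with the new block length.

(b) Multiply the symbols of round $n$ by $\gamma/\sqrt{\eta(n)}\le1$. The effective channel is then the same in every round. Put $n_0=\lfloor N/2\rfloor$. Run Algorithm 1 with horizon $n_0$, after a shared delay that is uniform on $\{0,\dots,n_0-1\}$.

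The law of the run, measured from its start, does not depend on the delay. The expected energy in any fixed round is therefore at most $1/n_0$ times the expected total energy. That total is at most $n_0D$. ∎

### G. Proof of Theorem 2

Take $R=\Omega=1$. In each case it suffices to bound the average gap over a random instance.

(a) Let $v_1,\dots,v_{N+1}$ be a uniformly random orthonormal system, and put $\delta=(N+2)^{-2}$. Give every device the function
$$f_k(x)=\max_{1\le i\le N+1}\big(\langle v_i,x\rangle-i\delta\big).$$
The oracle returns $v_i$ for the smallest maximizing index. The minimum value is at most $-1/\sqrt{N+1}$.

Consider an auxiliary run in which the queries of round $n$ are answered using only the indices $i\le n$. Regard the outputs as queries of round $N+1$. In this run, a query $x$ of round $n$ depends on the orthonormal system only through $v_1,\dots,v_{n-1}$. Hence $\mathsf E\langle v_i,x\rangle^2\le1/(D-N)$ for $i\ge n$.

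By Chebyshev's inequality, all these inner products have magnitude below $\delta/2$, except with probability at most
$$\frac{4K(N+1)^2}{\delta^2(D-N)}\le\frac1{N+2}.$$
On this event, index $n$ strictly beats every larger index in round $n$. The auxiliary and true runs therefore coincide, and every output has value at least $-(N+2)\delta$. The expected gap is at least
$$\frac1{\sqrt{N+1}}-\frac2{N+2}\ge\frac1{\sqrt N}-\frac3N.$$

(b) Let $v$ be uniform on $\{\pm D^{-1/2}\}^D$. Put $f_1(x)=-\langle v,x\rangle$ and $f_k=0$ for $k>1$, with exact oracles.

Let $\mathbb P$ be the joint law of $v$, the protocol's randomness and all received signals. Let $\mathbb Q$ be the corresponding law when the signal of device 1 is deleted at every receiver. Under $\mathbb Q$, the output $\hat x_K$ is independent of $v$.

Orthonormality gives $\sum_{k>1}|c_{k1}(n)|^2\le P_0$. By the chain rule for relative entropy and (2),
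$$
\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{\sigma^2}\sum_n\sum_{k>1}\mathsf E_{\mathbb P}\|c_{k1}(n)s_1(n)\|^2\le\frac{ND}{(K-1)\nu}\le\frac D8 .
$$
The Donsker–Varadhan inequality and $\cosh u\le e^{u^2/2}$ give

$$
\frac D2\,\mathsf E_{\mathbb P}\langle v,\hat x_K\rangle\le\frac D8+\ln\mathsf E_{\mathbb Q}e^{D\langle v,\hat x_K\rangle/2}\le\frac D4 . \tag{15}
$$

The gap of device $K$ is $(1-\langle v,\hat x_K\rangle)/K$, so its mean is at least $1/(2K)$. The last assertion follows from $K\le8N/\nu+2$.

(c) Put $f_k(x)=-\langle v,x\rangle$ for $k<K$ and $f_K=0$. Let $\mathbb Q$ now be the law under which device $K$ receives only noise. By the Cauchy–Schwarz inequality and (2),
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\gamma^2(K-1)^2ND}{\sigma^2}=\frac{ND}\nu\le\frac D8 .
$$
Thus (15) holds again, and the expected gap is at least $(K-1)/(2K)\ge1/4$. ∎
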